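\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xl}{x_{\mathrm{lavs}}}
\allowdisplaybreaks

\title{Sharp Bounds on the Cost of Myopia in Consumption\\ with Reference to Past Spending Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper measures how much wealth can be saved by improving on the rules of Deng, Li, Pham and Yu, which raise the past spending maximum myopically. In a Black--Scholes market with positive interest and discount rates, the myopic consumption plan costs at most an explicit Kantorovich-type constant times the least wealth that buys the same utility. The constant depends only on the Sharpe ratio and the two rates. It holds for a class of peak-dependent preferences that includes, under a growth condition, all increasing concave utilities of the gap between consumption and a fraction of the peak. It is best possible already for exponential utility.

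Three further results are proved when both rates equal $r$. With exponential utility and no inherited peak, the best constant valid in all Black--Scholes markets is $e^{1+\gamma}$, where $\gamma$ is Euler's constant. In the same setting, the published wealth-feedback strategy differs from the myopic plan and wastes a fraction of wealth that tends to one as the reference weight tends to one. If the Sharpe ratio is random with values in $[0,\kappa]$, the best constant over the above utilities of the gap is $(1+1/p)^{1+1/p}$, where $p>0$ solves $p(1+p)=2r/\kappa^2$.
\end{abstract}

\section{Introduction}

In the consumption problem of Merton \cite{Merton}, the agent loses nothing by treating each instant separately. As Cox and Huang \cite{CH} show, it is enough in a complete market to equate marginal utility with a multiple of the state price. The situation changes when utility refers to the past spending maximum, because a new peak lowers the enjoyment of all later consumption. Preferences of this kind were proposed by Guasoni et al.\ \cite{GHR} in a multiplicative form. Deng et al.\ \cite{DLPY} study exponential utility of the gap $c_t-\lambda H_t$ between nonnegative consumption and a fraction of its running maximum, and derive consumption and investment rules in closed form. Their approach has been carried over to other preferences by Liang et al.\ \cite{LLY} and Li et al.\ \cite{LYZ}.

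In these works the peak is raised as soon as the instantaneous gain from doing so exceeds the current price of consumption. Kim and Wong \cite{KW} have recently pointed out that this rule is myopic and not optimal. They give a counterexample to the underlying verification lemma of \cite{GHR}, and find the optimal threshold from a dual singular control problem. For utilities of the gap, their solution imposes the floor $c_t\ge\lambda H_t$ in place of $c_t\ge0$.

Suboptimality alone does not say whether the published rules lose one per cent of wealth or nearly all of it. We answer this question by dividing the wealth that a rule uses by the least wealth that buys the same expected utility. Deng et al.\ present their solution twice: as a consumption plan driven by the state price, and as a feedback strategy driven by wealth. The two are different strategies, and the answers for them are opposite. Write $r$, $\rho$ and $\kappa$ for the interest rate, the discount rate and the Sharpe ratio, all positive.
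\begin{itemize}
\item[(i)] For the consumption plan, the worst-case ratio is an explicit constant $\Lambda(r,\rho,\kappa)$. The bound holds for all initial states and all preferences satisfying Assumption \ref{ass}, and the model of \cite{DLPY} is a worst case (Theorem \ref{thm:K}). For example, $\Lambda=9/8$ when $\rho=r=\kappa^2$.
\item[(ii)] The constant $\Lambda$ is unbounded over markets. For exponential utility with $\rho=r$ and no inherited peak, however, the supremum of the ratio over all Black--Scholes markets is $e^{1+\gamma}=4.84\ldots$ (Theorem \ref{thm:E}).
\item[(iii)] The feedback strategy has no such guarantee. In any fixed market with $\rho=r$, for any fixed positive wealth and no inherited peak, its ratio tends to infinity as $\lambda\uparrow1$ (Theorem \ref{thm:F}). At the baseline parameters of \cite{DLPY}, it already wastes more than half of a small initial wealth.
\item[(iv)] Let $\rho=r$ and let the Sharpe ratio vary randomly in $[0,\kappa]$. The worst-case ratio of the plan, over the concave utilities of the gap covered by (i), is again explicit (Theorem \ref{thm:R}). It equals $4$ when $r=\kappa^2$.
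\end{itemize}

The proofs split the peak into infinitesimal levels. The main observation is that, with a constant Sharpe ratio, each level is equivalent to a mixture of two extreme ones. The first must be consumed for ever once it is reached, and the second can be given up at no cost. The myopic plan is optimal for either extreme alone. It loses wealth by buying the two at different implicit prices, and the ratio of these prices does not depend on the utility.

Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the results. Section \ref{sec:num} gives numerical examples, and Section \ref{sec:proofs} contains all proofs.

\section{Market Model and Problem Formulation}\label{sec:model}

Let $W$ be a Brownian motion with its augmented natural filtration. The bank account pays interest at rate $r>0$. The stock follows $dS_t=S_t(\mu\,dt+\sigma\,dW_t)$ with $\sigma>0$ and $\kappa:=(\mu-r)/\sigma>0$. The discount rate is $\rho>0$. Put
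\[
M_t:=e^{-(r+\kappa^2/2)t-\kappa W_t},\qquad Z_t:=e^{\rho t}M_t,\qquad \underline Z_t:=\min_{t'\le t}Z_{t'} .
\]
Let $-p<0$ and $1+q>1$ be the roots of $\frac{\kappa^2}{2}n(n-1)+(\rho-r)n-\rho=0$, and set
\[
\theta:=\frac{q}{1+q}\in(0,1).
\]
If $\rho=r$, then $q=p$ and $p(1+p)=2r/\kappa^2$. In that case $1+p$ and $-p$ are the roots called $r_1$ and $r_2$ in \cite{DLPY}.

A \emph{plan} is a nonnegative, progressively measurable process $c$ with locally bounded paths and finite cost
\[
K(c):=\E\Big[\int_0^\infty M_tc_t\,dt\Big].
\]
The market is complete, so $c$ can be financed from initial wealth $x$ without bankruptcy if and only if $K(c)\le x$. Given an inherited peak $h\ge0$, the utility of the plan is
\[
J(c):=\E\Big[\int_0^\infty e^{-\rho t}f(c_t,H_t)\,dt\Big],\qquad H_t:=h\vee\sup_{t'\le t}c_{t'} .
\]
Here $f(c,k)\in[-\infty,\infty)$ is defined for $0\le c\le k$, Borel, and upper semicontinuous in $c$.

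\begin{ass}\label{ass}
Write $F(k):=f(k,k)$.
\begin{itemize}
\item[(A1)] $F$ is nondecreasing, concave, and finite on $(0,\infty)\cup\{h\}$. Its right derivative $b$ satisfies $b(h)<\infty$ and $\int_h^\infty b(k)^{1+p}dk<\infty$.
\item[(A2)] $f(c,k)$ is nonincreasing in $k$.
\item[(A3)] For each $d\ge0$, the loss $F(k)-f(k-d,k)$ from a spending cut of size $d$ is nonincreasing in $k\ge h\vee d$.
\end{itemize}
\end{ass}

We check in Section \ref{sec:aux} that $J(c)\in[-\infty,\infty)$ is then well defined. Apart from the growth condition in (A1), the assumption holds for every \emph{utility of the gap},
\begin{equation}\label{gap}
f(c,k)=U(c-\lambda k),\qquad U:\mathbb R\to\mathbb R\ \text{nondecreasing and concave},\quad 0\le\lambda<1 .
\end{equation}
It is preserved if $f$ is set to $-\infty$ when $c$ is below a fixed fraction of $k$, as in Dybvig \cite{Dyb95}, Arun \cite{Arun} and Liang et al.\ \cite{LLY}. With $h>0$, and again subject to the growth condition, it also holds for the felicity $(c/k^{\lambda})^{\eta}/\eta$, $0\neq\eta<1$, of Guasoni et al.\ \cite{GHR}. Indeed, $f_c(k-d,k)=(k-d)^{\eta-1}k^{-\lambda\eta}$ decreases in $k$.

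Throughout, $\ell:=1-\lambda$. The \emph{exponential model} is the model of \cite{DLPY}:
\[
f(c,k)=-\tfrac1\beta e^{-\beta(c-\lambda k)},\qquad b(k)=\ell e^{-\beta\ell k},\qquad \beta>0,\quad 0<\lambda<1 .
\]

For $z>0$ and $k\ge h$, let
\[
V(z,k):=\max_{0\le c\le k}\big(f(c,k)-zc\big),
\]
and let $\hat c(z,k)$ be the smallest maximizer. It equals minus the right derivative of the convex function $V(\cdot,k)$. Since $f(c,k)\le F(c)$ by (A2),
\begin{equation}\label{atpeak}
\hat c(z,k)=k\quad\text{whenever } z<b(j)\text{ for all }0<j<k .
\end{equation}
For $y>0$ and a continuous nonincreasing function $a:[h,\infty)\to(0,1]$, define
\begin{equation}\label{plan}
H_t:=\inf\{k\ge h:\ a(k)b(k)\le y\underline Z_t\},\qquad c^{y,a}_t:=\hat c(yZ_t,H_t).
\end{equation}
For $k\ge h$, we have $H_t>k$ if and only if $y\underline Z_t<a(k)b(k)$. Applying \eqref{atpeak} at a time when $Z$ attains its minimum over $[0,t]$ shows that $H$ is the peak process of $c^{y,a}$.

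The \emph{myopic plan} $c^y$ is the case $a\equiv1$. In the exponential model it reads
\[
H_t=h\vee\frac{1}{\beta\ell}\ln\frac{\ell}{y\underline Z_t},\qquad
c^y_t=\Big(\lambda H_t-\frac1\beta\ln(yZ_t)\Big)^+\wedge H_t .
\]
With $y$ chosen so that $K(c^y)=x$, this is the consumption process in \cite[Theorem 3.3]{DLPY}. We use the numbering of the arXiv version of that paper.

The \emph{cost ratio} $\cR(c)$ is the least constant $C$ such that $K(c)\le C\,K(c')$ for every plan $c'$ with $J(c')\ge J(c)$. Thus optimizing saves the fraction $1-1/\cR(c)$ of the wealth spent on $c$.

\section{Main Results}\label{sec:main}

\subsection{The myopic plan}

Define
\begin{equation}\label{Lambda}
s_*:=\Big(\frac{(1+p)(1-\theta)}{1-\theta^{1+p}}\Big)^{1/p},\qquad
\alpha_*:=\frac{(1+p)\,\theta\,(1-\theta^p)}{p\,(1-\theta^{1+p})},\qquad
\Lambda:=\frac1{\alpha_*s_*}.
\end{equation}
When $\rho=r$, this simplifies to
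\begin{equation}\label{Lambda2}
\Lambda=\frac{(1-\theta^{1+p})^{1+1/p}}{1-\theta^p},\qquad\theta=\frac p{1+p}.
\end{equation}

\begin{thm}\label{thm:K}
Fix $r,\rho,\kappa>0$. Under Assumption \ref{ass}, the myopic plan has finite cost and utility, and
\[
\cR(c^y)\le\Lambda\qquad\text{for every }y>0 .
\]
In the exponential model, the supremum of $\cR(c^y)$ over $\lambda\in(0,1)$, $h\ge0$ and $y>0$ equals $\Lambda$.
\end{thm}

By \eqref{Lambda2}, $\Lambda\sim1/(e\,p\ln(1/p))$ as $\kappa^2/r\to\infty$ with $\rho=r$. Hence no constant serves all markets and all initial states, even for exponential utility. The extremal examples use an inherited peak, and the next result shows that this is essential.

\begin{thm}\label{thm:E}
In the exponential model with $\rho=r$ and $h=0$,
\[
\sup\cR(c^y)=e^{1+\gamma},
\]
where $\gamma=0.5772\ldots$ is Euler's constant and the supremum is over $r,\kappa,\beta,y>0$ and $\lambda\in(0,1)$.
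\end{thm}

\subsection{The feedback strategy}

Consider the exponential model with $\rho=r$. Deng et al.\ \cite[Proposition 3.2]{DLPY} construct an explicit function $v(y,k)$ on $\{y\ge b(k)\}$, whose properties we recall in Section \ref{sec:pfF}. They set
\[
\xl(k):=-v_y(b(k),k),\qquad u^\circ(x,k):=\min_{y\ge b(k)}\big(v(y,k)+xy\big),\quad 0<x\le\xl(k).
\]
The feedback strategy of \cite[Corollary 3.7]{DLPY} consumes and invests the amounts
\[
c^{\mathrm{fb}}_t=\hat c\big(u^\circ_x(X_t,H_t),H_t\big),\qquad
\pi^{\mathrm{fb}}_t=-\frac{\kappa}{\sigma}\,\frac{u^\circ_x}{u^\circ_{xx}}(X_t,H_t),
\]
where wealth follows $dX_t=(rX_t-c_t^{\mathrm{fb}})dt+\sigma\pi_t^{\mathrm{fb}}(\kappa\,dt+dW_t)$ with $X_0=x$. The peak is raised just enough to keep $X_t\le\xl(H_t)$, with an initial jump if necessary.

\begin{thm}\label{thm:F}
In the exponential model with $\rho=r$, $h=0$ and initial wealth $x>0$, suppose that
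\[
\delta:=\max\Big\{\frac{\ell^{1+p}}{\theta+\ell},\ \frac{(1+p)\,r\beta\ell x}{\theta}\Big\}\le1 .
\]
Then there is a plan $c$ with nondecreasing paths such that
\[
J(c)\ge J(c^{\mathrm{fb}})\qquad\text{and}\qquad K(c)=\frac{\delta^{1/p}}{\theta}\,x .
\]
In particular, for fixed $r,\kappa,\beta$ and $x$, the fraction of $x$ needed to match the feedback strategy tends to zero as $\lambda\uparrow1$.
\end{thm}

There is no conflict with Theorem \ref{thm:K}. The feedback strategy identifies the wealth needed for $c^y$ with $-v_y(y,h)$, and Remark \ref{rem:gap} shows that this understates it.

\subsection{Random Sharpe ratios}

The formula \eqref{plan} for $c^y$ involves the market only through the path of $Z$, so it makes sense beyond constant coefficients. Let $\rho=r$, and let the stock have drift $r+\sigma\kappa_t$, where $\kappa_t$ is progressively measurable with $0\le\kappa_t\le\kappa$. Now $dZ_t=-\kappa_tZ_t\,dW_t$, $Z_0=1$ and $M_t=e^{-rt}Z_t$. The numbers $p$ and $\theta$ are computed from the bound $\kappa$.

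\begin{thm}\label{thm:R}
Fix $\rho=r>0$ and $\kappa>0$. In every such market, for every utility of the gap \eqref{gap} and every $h\ge0$ satisfying (A1), and every $y>0$,
\[
\cR(c^y)\le\Big(1+\frac1p\Big)^{1+1/p}.
\]
The constant is best possible over this class. It is approached with $U(x)=\min\{x,1\}$, $h=0$ and $\lambda\downarrow0$.
\end{thm}

The myopic plan is optimal when $\lambda=0$. The theorem shows that an arbitrarily weak reference to the peak can nevertheless cause almost the largest possible loss.

\subsection{Comparison with related works}

The closest work is Kim and Wong \cite{KW}, to whom the discovery that the myopic threshold is suboptimal is due. Our contribution is the size of the loss, for which we know of no earlier worst-case bound. For habits formed by averaging past consumption, Kirusheva and Salisbury \cite{KS} and Kamma and Pelsser \cite{KP} assess approximate rules numerically at given parameters. Dybvig \cite{Dyb88} measures the inefficiency of dynamic strategies by the wealth that they waste.

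Several tools are borrowed. The splitting of a monotone control into stopping problems is classical; see Baldursson and Karatzas \cite{BK}, and \cite{KW} and Jeon \cite{Jeon} for spending peaks. The running-minimum argument in Lemma \ref{lem:upper} follows Bank and F\"ollmer \cite{BF}, and $\theta$ is the threshold factor of the ratcheting problem in Dybvig \cite{Dyb95} and Riedel \cite{Riedel}. The two-constant comparison in Corollary \ref{cor} is in the spirit of the smoothness arguments of Roughgarden \cite{Rough}.

The number $\Lambda$ is itself classical. It is the largest ratio of the arithmetic mean to the power mean of order $-p$ for a variable with values in $[1,1/\theta]$. This ratio was found by Specht \cite{Specht} and is a power of the generalized Kantorovich constant; see Tominaga \cite{Tom}.

Our results do not cover the undiscounted problem of \cite{GHR}. Nor do they cover the S-shaped utility of \cite{LYZ}, which need not satisfy (A3).

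\section{Numerical Examples}\label{sec:num}

Table \ref{tab} lists the sharp constants for $\rho=r$. The column $\kappa^2/r=0.8$ is the baseline market of \cite{DLPY}, with $r=0.05$, $\mu=0.1$ and $\sigma=0.25$. There, optimizing can save up to about $9.75\%$ of the cost of the myopic plan, and never more.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\kappa^2/r$ & $1/3$ & $0.8$ & $1$ & $8/3$ & $6.4$\\
$p$ & $2$ & $1.158$ & $1$ & $1/2$ & $1/4$\\
\hline
constant Sharpe ratio (Theorem \ref{thm:K}) & $1.063$ & $1.108$ & $1.125$ & $1.246$ & $1.472$\\
random Sharpe ratio (Theorem \ref{thm:R}) & $1.837$ & $3.189$ & $4$ & $27$ & $3125$\\
\hline
\end{tabular}
\caption{Worst-case cost ratio of the myopic plan.}\label{tab}
\end{table}

For the feedback strategy, take the baseline market with $\beta=1$ and $h=0$. Theorem \ref{thm:F} matches its utility with at most $49.7\%$ of the wealth if $\lambda=0.5$ and $x\le2.14$. The fraction is at most $23.1\%$ if $\lambda=0.7$ and $x\le1.47$, and at most $3.8\%$ if $\lambda=0.9$ and $x\le0.54$.

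As a concrete case, let $\lambda=0.5$ and $x=2$. The value function stated in \cite{DLPY} is $u^\circ(2,0)\approx-18.073$. By \eqref{ratchet} below, the plan $c_t=2\big(\ln(0.258/\underline Z_t)\big)^+$ has utility about $-18.071$ and costs less than $1$.

\section{Proofs of Main Results}\label{sec:proofs}

In the exponential model, multiplying consumption, peak and wealth by $\beta$ leaves all cost ratios unchanged. We therefore take $\beta=1$.

\subsection{Auxiliary results}\label{sec:aux}

\begin{lem}\label{lem:phi}
There is a Borel function $\phi$ such that, for all $z>0$ and $k\ge h$,
\begin{equation}\label{phi}
V(z,k)=V(z,h)+\int_h^k\phi(z,j)\,dj,\qquad b(k)-z\le\phi(z,k)\le(b(k)-z)^+ .
\end{equation}
\end{lem}

\begin{proof}
We claim that, for $h\le k<k'$,
\[
\int_k^{k'}(b(j)-z)\,dj\le V(z,k')-V(z,k)\le\int_k^{k'}(b(j)-z)^+dj .
\]
By (A3), the function $V(z,k)-F(k)+zk=\max_{0\le d\le k}\big(zd-F(k)+f(k-d,k)\big)$ is nondecreasing in $k$. This is the lower bound. For the upper bound we use (A2). If $c\le k$, then $f(c,k')-zc\le V(z,k)$. If $k<c\le k'$, then
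\[
f(c,k')-zc\le F(c)-zc\le V(z,k)+\int_k^c(b(j)-z)\,dj .
\]
This proves the claim. Hence $V(z,\cdot)$ is Lipschitz. As $b$ is right-continuous, we may take $\phi(z,k):=\limsup_n n\big(V(z,k+1/n)-V(z,k)\big)$.
\end{proof}

Let $T$ be an exponential time of rate $\rho$, independent of $W$. Put $\xi:=Z_T$, $I:=\underline Z_T$ and $R:=\xi/I$. Then
\[
\rho J(c)=\E[f(c_T,H_T)],\qquad\rho K(c)=\E[\xi c_T].
\]
By the Wiener--Hopf factorization of Brownian motion with drift (see Bertoin \cite[Chapter VI]{Bertoin}), $I$ and $R$ are independent, and
\[
\P(I<u)=u^p\quad(0<u\le1),\qquad\P(R>u)=u^{-1-q}\quad(u\ge1),\qquad\E[R]=1/\theta .
\]
For any plan and any $y>0$, Lemma \ref{lem:phi} gives
\begin{equation}\label{fenchel}
f(c_T,H_T)-y\xi c_T\le V(y\xi,h)+\int_h^\infty\phi(y\xi,k)\one_{\{H_T>k\}}\,dk .
\end{equation}
The first term is integrable because $V(\cdot,h)$ is Lipschitz. Moreover, $\E[\phi(y\xi,k)^+]\le b(k)\P(yI<b(k))\le y^{-p}b(k)^{1+p}$. By (A1), $J(c)<\infty$ is therefore well defined, and Fubini's theorem applies in \eqref{fenchel}.

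Levels $k$ with $b(k)=0$ have $\phi\le0$ and are never exceeded by the plans \eqref{plan}. We omit them from all integrals below. For $b(k)>0$, put $\chi(u):=\phi(b(k)u,k)/b(k)-1+u$. By \eqref{phi}, $0\le\chi(u)\le(u-1)^+$. Since $\E[R-1]=1/q$,
\[
m(k):=q\,\E[\chi(R)]\in[0,1].
\]
For $0<u\le1$, the event $\{uR>1\}$ has probability $u^{1+q}$, and given this event $uR$ has the law of $R$. Consequently,
\begin{equation}\label{g}
\E\big[\phi(b(k)uR,k)\big]=b(k)\,g_{m(k)}(u),\qquad g_m(u):=1-\frac u\theta+\frac mq\,u^{1+q},\qquad 0<u\le1 .
\end{equation}
Thus the preferences enter level $k$ only through the two numbers $b(k)$ and $m(k)$. A ratcheting constraint gives $m=0$, and a time-additive utility gives $m=1$.

The function $g_m$ decreases on $[0,1]$, with $g_m(0)=1$ and $g_m(1)\le0$. For $0\le u\le1$, define
\[
A_m(u):=u^p-\frac{pm\,u^{1+p+q}}{1+p+q},\qquad
B_m(u):=\frac p\theta\Big(\frac{u^{1+p}}{1+p}-\frac{m\,u^{1+p+q}}{1+p+q}\Big).
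\]
Both functions are increasing, and
\begin{equation}\label{AB}
B_m'(u)=-pu^pg_m'(u),\qquad(A_m-B_m)'(u)=pu^{p-1}g_m(u).
\end{equation}
For $z>0$, let
\begin{equation}\label{w}
w_m(z):=\E\big[g_m(1\wedge zI)^+\big]=z^{-p}\max_{0\le u\le z\wedge1}(A_m-B_m)(u).
\end{equation}
The second equality follows from \eqref{AB}, because $g_m$ changes sign at most once. As $g_m$ is affine in $m$, $w_m(z)$ is convex in $m$.

Finally, set $\bar V(z,k):=\E[V(zR,k)]$ and $\bar c(z,k):=\E[R\,\hat c(zR,k)]$. Since $R$ has a density, $\partial_z\bar V=-\bar c$. The contribution of the inherited peak is described by
\begin{equation}\label{N}
N(y):=\E[V(y\xi,h)],\qquad n(y):=-N'(y)=\E[I\,\bar c(yI,h)]=p\,y^{-1-p}\int_0^y\bar c(z,h)z^p\,dz .
\end{equation}
We write $z_k:=y/b(k)$.

\begin{lem}\label{lem:exact}
The processes \eqref{plan} have finite cost and utility, given by
\begin{align*}
\rho J(c^{y,a})&=N(y)+yn(y)+\int_h^\infty b(k)z_k^{-p}A_{m(k)}\big(z_k\wedge a(k)\big)\,dk,\\
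\rho yK(c^{y,a})&=yn(y)+\int_h^\infty b(k)z_k^{-p}B_{m(k)}\big(z_k\wedge a(k)\big)\,dk .
\end{align*}
\end{lem}

\begin{proof}
The peak $H_T$ is a function of $I$, so it is independent of $R$. Hence $\rho K=\E[I\bar c(yI,H_T)]$ and, once $K$ is known to be finite, $\rho(J-yK)=\E[\bar V(yI,H_T)]$. Suppose that $z<b(j)$ for all $j\in[h,k)$. By \eqref{phi} and \eqref{g},
\[
\bar V(z,k)=\bar V(z,h)+\int_h^kb(j)\,g_{m(j)}\Big(\frac z{b(j)}\Big)dj .
\]
This also holds for all smaller $z$. Differentiating from the left gives
\[
\bar c(z,k)=\bar c(z,h)-\int_h^kg_{m(j)}'\Big(\frac z{b(j)}\Big)dj .
\]
Both identities apply at $(z,k)=(yI,H_T)$, because $H_T>j$ means $z_jI<a(j)$. By \eqref{AB}, for $z>0$ and $0<a\le1$,
\[
\E[g_m(zI);\,zI<a]=z^{-p}(A_m-B_m)(z\wedge a),\qquad
\E[-zIg_m'(zI);\,zI<a]=z^{-p}B_m(z\wedge a).
\]
Fubini's theorem yields the formulas. The integrals are finite by (A1).
\end{proof}

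\begin{lem}\label{lem:upper}
For every plan $c$ and every $y>0$,
\[
\rho\big(J(c)-yK(c)\big)\le N(y)+\int_h^\infty b(k)\,w_{m(k)}(z_k)\,dk .
\]
\end{lem}

\begin{proof}
Fix $k\ge h$. Define the stopping times $\tau:=\inf\{t:c_t>k\}$ and $\tau':=\inf\{t\ge\tau:z_kZ_t\le1\}$. Almost surely $\{H_T>k\}=\{T>\tau\}$, and $\phi(yZ_t,k)\le0$ for $\tau\le t<\tau'$. The strong Markov property at $\tau'$, the lack of memory of $T$ and \eqref{g} give
\[
\E[\phi(y\xi,k);\,T>\tau]\le\E[\phi(y\xi,k);\,T>\tau']
=b(k)\,\E\Big[g_{m(k)}\Big(z_k\min_{\tau'\le t\le T}Z_t\Big);\,T>\tau'\Big].
\]
The minimum is at least $I$ and $g_m$ decreases, so the last expectation is at most $w_{m(k)}(z_k)$. Now take expectations in \eqref{fenchel}.
\end{proof}

\begin{cor}\label{cor}
For $\alpha,s>0$, put
\[
\Delta_m(z):=w_m(z/s)-z^{-p}(A_m-\alpha B_m)(z\wedge1).
\]
Then $\cR(c^y)\le1/(\alpha s)$, provided that
\begin{equation}\label{crit}
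N(y/s)-N(y)\le(1-\alpha)yn(y)\qquad\text{and}\qquad\int_h^\infty b(k)\Delta_{m(k)}(z_k)\,dk\le0 .
\end{equation}
\end{cor}

\begin{proof}
Combine Lemma \ref{lem:upper} at $y/s$ with Lemma \ref{lem:exact} at $y$. Under \eqref{crit}, every plan $c$ satisfies
\begin{equation}\label{smooth}
J(c)-\frac ysK(c)\le J(c^y)-\alpha yK(c^y).
\end{equation}
If $J(c)\ge J(c^y)$, this forces $K(c)\ge\alpha sK(c^y)$.
\end{proof}

In the exponential model, $\hat c(z,k)=(\lambda k-\ln z)^+\wedge k$ and
\[
\phi(z,k)=b(k)-z+\ell\,(z-e^{-\ell k})^++\lambda\,(z-e^{\lambda k})^+ .
\]
Since $q\,\E[(R-L)^+]=L^{-q}$ for $L\ge1$, we find
\begin{equation}\label{m}
m(k)=\ell^q\big(\ell+\lambda e^{-qk}\big).
\end{equation}
The next lemma supplies the examples for Theorems \ref{thm:K} and \ref{thm:E}.

\begin{lem}\label{lem:lower}
In the exponential model, let $\langle\cdot\rangle$ denote the average over $k\ge h$ with weight $b(k)^{1+p}$. Put
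\[
D:=\int_h^\infty b(k)^{1+p}dk,\qquad\omega:=\frac{1+p}{D}\int_0^\infty\bar c(z,h)z^p\,dz .
\]
For every $a$ as in \eqref{plan} and all sufficiently large $y$,
\begin{equation}\label{lower}
\cR(c^y)\ge\frac{\frac p{1+p}\omega+\langle B_m(1)\rangle}{\frac p{1+p}\omega+\langle B_m(a)\rangle}
\left(\frac{\omega+\langle A_m(a)\rangle}{\omega+\langle A_m(1)\rangle}\right)^{1+1/p}.
\end{equation}
For fixed $\lambda$, the number $\omega$ takes every value in $[0,\infty)$ as $h$ varies, and $\omega=0$ when $h=0$.
\end{lem}

\begin{proof}
We have $\bar c(z,h)=0$ for $z\ge e^{\lambda h}$, and $N(\infty)=f(0,h)$. If $y\ge e^{\lambda h}$, then $z_k\ge1$ for all $k$, so \eqref{N} and Lemma \ref{lem:exact} give
\[
\rho J(c^{y,a})=f(0,h)+Dy^{-p}\big(\omega+\langle A_m(a)\rangle\big),\qquad
\rho K(c^{y,a})=Dy^{-1-p}\Big(\frac{p\,\omega}{1+p}+\langle B_m(a)\rangle\Big).
\]
Define $y'$ by $(y'/y)^p=(\omega+\langle A_m(a)\rangle)/(\omega+\langle A_m(1)\rangle)$. For large $y$ we also have $y'\ge e^{\lambda h}$. Then $J(c^{y',a})=J(c^y)$, and $K(c^y)/K(c^{y',a})$ is the right side of \eqref{lower}.

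The integral defining $\omega$ is continuous and nondecreasing in $h$, and vanishes only at $h=0$. Also $D$ is continuous in $h$ and tends to zero as $h\to\infty$. This proves the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:K}}

Take $\alpha=\alpha_*$ and $s=s_*$. These numbers solve
\begin{equation}\label{system}
p\alpha+s^p=1+p,\qquad\frac{p\alpha}\theta+(s\theta)^p=1+p .
\end{equation}
By \eqref{Lambda}, $s^{-p}$ is the average of $u^p$ over $[\theta,1]$, so $1<s<1/\theta$. It then follows from \eqref{system} that $\theta<\alpha<1$.

\medskip\noindent\textit{Step 1: the inherited peak.} By \eqref{N}, $y^{1+p}n(y)$ is nondecreasing. Hence
\[
N(y/s)-N(y)=\int_{y/s}^yn(z)\,dz\le\frac{s^p-1}p\,yn(y)=(1-\alpha)yn(y).
\]

\noindent\textit{Step 2: the new levels.} We show that $\Delta_m(z)\le0$ for all $z>0$ and $m\in[0,1]$. Since $\Delta_m(z)$ is convex in $m$, it suffices to treat $m=1$ and $m=0$.

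We have $g_1\ge0$ on $[0,1]$, so $w_1(z)=\E[g_1(1\wedge zI)]=z^{-p}(A_1-B_1)(z\wedge1)$. Differentiating under the expectation gives $-w_1'(z)=z^{-1-p}B_1(z\wedge1)$. As $B_1$ increases, the computation of Step 1 yields
\[
w_1(z/s)-w_1(z)\le(1-\alpha)z^{-p}B_1(z\wedge1).
\]
This is the inequality $\Delta_1(z)\le0$.

Next, $w_0(z)=\E[(1-zI/\theta)^+]$ is convex in $z$. It satisfies $w_0(0+)=1$ and $w_0(z)=(\theta/z)^p/(1+p)$ for $z\ge\theta$. For $z\ge1$, the second equation in \eqref{system} gives
\[
\Delta_0(z)=z^{-p}\Big(\frac{(s\theta)^p}{1+p}-1+\frac{p\alpha}{(1+p)\theta}\Big)=0 .
\]
On $(0,1]$, the function $z^{-p}(A_0-\alpha B_0)(z)$ is affine and tends to $1$ at $0$. So $\Delta_0$ is convex there and vanishes at both ends, whence $\Delta_0\le0$.

Corollary \ref{cor} now gives $\cR(c^y)\le\Lambda$.

\medskip\noindent\textit{Step 3: sharpness.} Since $1<1/\alpha<1/\theta$, there is $\omega>0$ with
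\[
\frac{\omega+1/\theta}{\omega+1}=\frac1\alpha .
\]
Averaging the equations \eqref{system} with weights proportional to $\omega$ and $1$ gives $(\omega+\theta^p)/(\omega+1)=s^{-p}$. For each $\lambda$, choose $h$ that produces this $\omega$ in Lemma \ref{lem:lower}, and take $a\equiv\theta$. By \eqref{m}, $m(k)\le\ell^q\to0$ uniformly in $k$ as $\lambda\uparrow1$. The right side of \eqref{lower} therefore tends to
\[
\frac{\omega+1/\theta}{\omega+\theta^p}\Big(\frac{\omega+\theta^p}{\omega+1}\Big)^{1+1/p}
=\frac{\omega+1/\theta}{\omega+1}\Big(\frac{\omega+\theta^p}{\omega+1}\Big)^{1/p}=\frac1{\alpha s}=\Lambda .
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:E}}

Here $q=p$, $\theta=p/(1+p)$ and $1+\theta=(1+2p)/(1+p)$. Also
\begin{equation}\label{ABr}
A_m(u)=u^p\Big(1-\frac{pm}{1+2p}u^{1+p}\Big),\qquad B_m(u)=u^{1+p}\Big(1-\frac{(1+p)m}{1+2p}u^p\Big).
\end{equation}
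The number $\theta^p=(1+1/p)^{-p}$ decreases in $p$. If $p\ge1/5$, then Theorem \ref{thm:K} and \eqref{Lambda2} give $\cR(c^y)\le1/(1-6^{-1/5})<4<e^{1+\gamma}$. In Steps 1--3 we may thus assume that $p<1/5$. Since $h=0$, $N$ is constant and the first condition in \eqref{crit} holds. Below, $\cE$ is a standard exponential variable.

\medskip\noindent\textit{Step 1: reduction to an inequality between averages.} Suppose that $s\ge1$ and $\alpha s\le1$. For $z\le1$, writing $g_m^+=g_m+g_m^-$ in \eqref{w} gives
\[
\frac{\Delta_m(z)}z=\frac{\E[g_m(zI/s)^-]}z+\alpha-\frac1s+\frac{mz^p}{1+2p}\Big(s^{-1-p}+p-(1+p)\alpha\Big).
\]
The first term is nondecreasing in $z$, because $-g_m(u)/u$ has derivative $u^{-2}(1-mu^{1+p})\ge0$. The last bracket is nonnegative, because $s^{-1-p}+p\ge(1+p)/s$ by Bernoulli's inequality. Hence $\Delta_m(z)\le z\Delta_m(1)$ for $z\le1$. By \eqref{w}, we also have $w_m(z)\le z^{-p}w_m(1)$ for all $z>0$. Together these bounds give
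\begin{equation}\label{Dm}
\Delta_m(z)\le\min\{z,z^{-p}\}\,\big(s^pw_m(1)-A_m(1)+\alpha B_m(1)\big),\qquad z>0 .
\end{equation}

Let $\langle\cdot\rangle_y$ be the average over $k\ge0$ with weight
\[
b(k)\min\{z_k,z_k^{-p}\}=y\min\big\{1,(\ell e^{-\ell k}/y)^{1+p}\big\}.
\]
This weight is integrable and log-concave. Put
\[
\bar A:=\langle A_m(1)\rangle_y,\qquad\bar B:=\langle B_m(1)\rangle_y,\qquad\bar C:=(1+p)\langle w_m(1)\rangle_y .
\]
We have $(1+p)w_0(1)=\theta^p\le A_0(1)$ and $(1+p)w_1(1)=A_1(1)$. Convexity in $m$ gives $\bar C\le\bar A$. We may therefore choose $s:=(\bar A/\bar C)^{1/p}\ge1$ and $\alpha:=e^{-1-\gamma}/s$. The last factor in \eqref{Dm} then has average $\alpha\bar B-\theta\bar A$. By Corollary \ref{cor}, it remains to prove that
\[
Q:=\frac{\bar B}{\theta\bar A}\Big(\frac{\bar C}{\bar A}\Big)^{1/p}\le e^{1+\gamma}.
\]

\noindent\textit{Step 2: comparison with the exponential law.} By \eqref{ABr}, $(A_m-B_m)(u)\le u^p-B_m(1)u^{1+p}$ on $[0,1]$. Maximizing the right side over $u\ge0$ gives $(1+p)w_m(1)\le(\theta/B_m(1))^p$. Put $\nu(k):=1-m(k)$ and $\bar\nu:=\langle\nu\rangle_y\in(0,1]$. Since $A_m(1)\ge1/(1+\theta)$ and $B_m(1)=(\theta+\nu)/(1+\theta)$,
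\[
Q^p\le(1+\theta)^{1+p}\,(\theta+\bar\nu)^p\,\big\langle(\theta+\nu)^{-p}\big\rangle_y .
\]

We now use a standard single-crossing argument; see Barlow and Proschan \cite{BP}. By \eqref{m}, $\nu$ is positive and concave. Marginals of log-concave functions are log-concave (Pr\'ekopa \cite{Prek}), so $G(u):=\langle\one_{\{\nu>u\}}\rangle_y$ is log-concave, with $G(0)=1$. Hence $G(u)-e^{-u/\bar\nu}$ is first nonnegative and then nonpositive on $[0,\infty)$, and its integral is zero. For the convex function $\Phi(u):=(\theta+u)^{-p}$, it follows that
\[
\langle\Phi(\nu)\rangle_y-\E[\Phi(\bar\nu\cE)]=\int_0^\infty\Phi'(u)\big(G(u)-e^{-u/\bar\nu}\big)du\le0 .
\]
The function $t\mapsto\E[(1+t(\cE-1))^{-p}]$ on $[0,1)$ is convex and, by Jensen's inequality, minimal at $0$. So it is nondecreasing. Comparing $t=\bar\nu/(\theta+\bar\nu)$ with $t=1/(1+\theta)$, we arrive at
\begin{equation}\label{Qp}
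Q^p\le(1+\theta)^{1+2p}\,\E[(\theta+\cE)^{-p}].
\end{equation}

\noindent\textit{Step 3: the constant.} By lack of memory, the last expectation equals $E_+:=\E[\cE^{-p}\,|\,\cE>\theta]$. Let $E_-:=\E[\cE^{-p}\,|\,\cE\le\theta]$. The exponential density decreases and $\Gamma(2-p)\le1$, so
\[
E_-\ge\frac{\theta^{-p}}{1-p}\ge\theta^{-p}\,\Gamma(1-p).
\]
From $\Gamma(1-p)=e^{-\theta}E_++(1-e^{-\theta})E_-$, we get
\[
E_+=\Gamma(1-p)-(e^\theta-1)\big(E_--\Gamma(1-p)\big)\le\Gamma(1-p)\Big(1-p\theta\ln\frac1\theta\Big).
\]
For $p<1/5$ we have
\begin{gather*}
\ln\Gamma(1-p)=\gamma p+\sum_{j\ge2}\frac{\zeta(j)}jp^j\le\gamma p+p^2=\gamma p+p\theta(1+p),\\
(1+2p)\ln(1+\theta)=(1+p)(1+\theta)\ln(1+\theta)\le(1+p)\Big(\theta+\frac{\theta^2}2\Big)=p+\frac{p\theta}2 .
\end{gather*}
Inserting these estimates into \eqref{Qp} yields
\[
\ln Q\le1+\gamma+\theta\Big(\frac32+p-\ln\frac1\theta\Big)\le1+\gamma+\theta\,(1.7-\ln6)<1+\gamma .
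\]

\noindent\textit{Step 4: sharpness.} Apply Lemma \ref{lem:lower} with $h=0$ and $a(k)=1/(1+k)$. Under $\langle\cdot\rangle$, the level $k$ is exponential with rate $(1+p)\ell$. Fix $\lambda$ and let $p\downarrow0$. By \eqref{m} and \eqref{ABr},
\[
\frac{A_{m(k)}(u)-1}p\to\ln u-u,\qquad\frac{B_{m(k)}(u)}p\to u\,(1-\ln\ell+\lambda k-\ln u).
\]
For $u=1$ and $u=a(k)$, both quotients are bounded by a constant times $1+k$. By dominated convergence, the right side of \eqref{lower} tends to
\begin{equation}\label{limit}
\frac{1-\ln\ell+\lambda/\ell}{\E[a\,(1-\ln\ell+\lambda k-\ln a)]}\,\exp\big(1+\E[\ln a-a]\big),\qquad k=\frac\cE\ell,\quad a=\frac\ell{\ell+\cE}.
\end{equation}
Now let $\ell\downarrow0$. The numerator is asymptotic to $1/\ell$. We have $\E[a]\le\E[k^{-1/2}]=\sqrt{\pi\ell}$, so the denominator tends to $1$. Finally, $\E[\ln a]=\ln\ell-\E[\ln(\ell+\cE)]=\ln\ell+\gamma+o(1)$. Thus \eqref{limit} tends to $e^{1+\gamma}$.\qed

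\subsection{Proof of Theorem \ref{thm:F}}\label{sec:pfF}

We use the following facts from \cite[Proposition 3.2 and Lemma 3.5]{DLPY}. They are computations that do not depend on any claim of optimality. The function $v$ is $C^2$ in $y$ with $v_{yy}>0$, is $C^1$ in $k$, and satisfies
\begin{equation}\label{vode}
\tfrac12\kappa^2y^2v_{yy}-rv+V=0,\qquad v_k(b(k),k)=0 .
\end{equation}
For $y\ge e^{\lambda k}$ it equals $C_2(k)y^{-p}-e^{\lambda k}/r$, with $C_2$ positive and continuous. For $b(k)\le y\le e^{-\ell k}$ it is given, in our notation, by
\begin{equation}\label{vform}
rv(y,k)=-e^{-\ell k}-ky+\frac{e^{\ell pk}-e^{-\lambda pk}}{p(1+2p)}\,y^{1+p}
+\frac{\ell^{1+2p}e^{-\ell(1+p)k}}{(1+p)(1+2p)}\Big(1+\frac{\lambda e^{-pk}}{\theta+\ell}\Big)y^{-p}.
\end{equation}
From \eqref{vform} we obtain
\[
x_0:=\xl(0)=\frac{\theta\ell^p}{r(1+p)(\theta+\ell)},\qquad
r\xl'(k)=1-\frac{\ell^pe^{-pk}}{1+2p}\Big(1+p+\frac{p\theta\lambda}{\theta+\ell}\Big)>0 .
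\]
Let $\bar u(k):=u^\circ(\xl(k),k)=v(b(k),k)+b(k)\xl(k)$. Then $\bar u(k)\to0$ as $k\to\infty$ by \eqref{vform}, and $\bar u'(k)=b(k)\xl'(k)$ by \eqref{vode}.

\medskip\noindent\textit{Step 1: the feedback strategy earns at most $u^\circ$.} Near zero wealth, the strategy consumes nothing and invests in proportion to wealth, so $X$ stays positive. After time $0$ the peak is continuous. It increases only when $X_t=\xl(H_t)$, where $u^\circ_k=v_k=0$. By It\^o's formula and \eqref{vode},
\[
e^{-rt}u^\circ(X_t,H_t)+\int_0^te^{-rt'}f(c^{\mathrm{fb}}_{t'},H_{t'})\,dt'
\]
is a local martingale. For $k>H_0$, it is bounded up to $\tau_k:=\inf\{t:H_t\ge k\}$. Since $f<0$,
\[
J(c^{\mathrm{fb}})\le\E\Big[\int_0^{\tau_k}e^{-rt}f(c^{\mathrm{fb}}_t,H_t)\,dt\Big]=u^\circ(x,H_0)-\E[e^{-r\tau_k}]\,\bar u(k).
\]
Letting $k\to\infty$ gives $J(c^{\mathrm{fb}})\le u^\circ(x,H_0)$.

\medskip\noindent\textit{Step 2: a bound on $u^\circ$.} At $k=0$ we have $v(y,0)=C_2(0)y^{-p}-1/r$ for all $y\ge\ell$, with $pC_2(0)=x_0\ell^{1+p}$. If $x\le x_0$, then $H_0=0$, and minimizing over $y$ gives $u^\circ(x,0)+1/r=(\ell/\theta)x^\theta x_0^{1-\theta}$. If $x>x_0$, then $\xl(H_0)=x$. Since $\bar u'\le\ell\,\xl'$,
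\[
u^\circ(x,H_0)+\frac1r\le\frac{\ell x_0}\theta+\ell(x-x_0)\le\frac{\ell x}\theta .
\]
In both cases,
\[
J(c^{\mathrm{fb}})+\frac1r\le G_0:=\frac\ell\theta\,x^\theta(x\vee x_0)^{1-\theta}.
\]

\noindent\textit{Step 3: a cheaper plan.} For $0<\varepsilon\le1$, let $c_t:=\ell^{-1}\big(\ln(\varepsilon/\underline Z_t)\big)^+$. This plan is nondecreasing, so $H=c$ and $f(c_T,H_T)=-\min\{1,I/\varepsilon\}$. The laws of $I$ and $R$ give
\begin{equation}\label{ratchet}
J(c)+\frac1r=\frac{\varepsilon^p}{r(1+p)},\qquad K(c)=\frac{\varepsilon^{1+p}}{r(1+p)\ell}.
\end{equation}
Note that $\delta=r(1+p)\ell\,(x\vee x_0)/\theta$. Hence $r(1+p)G_0\le\delta\le1$, and we may take $\varepsilon^p:=r(1+p)G_0$. Then $J(c)\ge J(c^{\mathrm{fb}})$. As $1+1/p=1/\theta$,
\[
K(c)=\frac{(r(1+p))^{1/p}}\ell\,G_0^{1/\theta}=\frac{\delta^{1/p}}\theta\,x .
\]
Finally, $\delta\to0$ as $\lambda\uparrow1$.\qed

\begin{rem}\label{rem:gap}
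For $y\ge b(h)$, Lemma \ref{lem:exact} gives
\[
r\big(J(c^y)-yK(c^y)\big)=N(y)+\frac{y^{-p}}{1+2p}\int_h^\infty b(k)^{1+p}m(k)\,dk ,
\]
and the right side is the function $rv(y,h)$ of \cite{DLPY}. The same lemma then shows that
\[
K(c^y)=-v_y(y,h)+\frac{y^{-1-p}}r\int_h^\infty b(k)^{1+p}\big(1-m(k)\big)\,dk>-v_y(y,h).
\]
So the wealth $-v_y(y,h)$ cannot finance $c^y$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:R}}

Define $T$, $\xi$ and $I$ as before. Now $Z$ is a martingale and $e^{-rt}Z_t^{-p}$ is a supermartingale. Optional stopping gives
\begin{equation}\label{Ibound}
\P(I<u)\le u^p,\qquad\E[\xi;\,I<u]=u\,\P(I<u),\qquad0<u\le1 .
\end{equation}
Lemma \ref{lem:phi} and \eqref{fenchel} do not depend on the market. With (A1), the bounds \eqref{Ibound} show that $J$ is well defined, that $c^y$ has finite cost and utility, and that Fubini's theorem applies below. We prove \eqref{smooth} with $\alpha=\theta$ and $s=\theta^{1/p}<1$. This suffices for the upper bound, since $1/(\alpha s)=(1+1/p)^{1+1/p}$.

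\medskip\noindent\textit{Step 1: reduction to one level.} For a utility of the gap, $\hat c(z,k)=(\lambda k+i(z))^+\wedge k$, where $i(z):=\inf\{x:U'_+(x)\le z\}\in[-\infty,\infty]$. This is nondecreasing in $k$. Together with \eqref{atpeak}, it follows that
\[
\hat c(z,k)\ge\int_h^k\one_{\{z<b(j)\}}\,dj .
\]
For the myopic plan, $\{H_T>k\}=\{z_kI<1\}$, and this event contains $\{z_k\xi<1\}$. By \eqref{Ibound} and $\E[\xi]=1$, we have $\E[1-z\xi;\,zI<1]=(1-z)^+$. The lower bound in \eqref{phi} therefore yields
\begin{align*}
r\big(J(c^y)-\theta yK(c^y)\big)&=\E\big[V(y\xi,H_T)+(1-\theta)\,y\xi\,\hat c(y\xi,H_T)\big]\\
&\ge\E[V(y\xi,h)]+\int_h^\infty b(k)\Big((1-z_k)^++(1-\theta)\,\E[z_k\xi;\,z_k\xi<1]\Big)dk .
\end{align*}
For an arbitrary plan, use \eqref{fenchel} at $y/s$, the upper bound in \eqref{phi}, and $V(y\xi/s,h)\le V(y\xi,h)$. This gives
\[
r\Big(J(c)-\frac ysK(c)\Big)\le\E[V(y\xi,h)]+\int_h^\infty b(k)\,\E\big[(1-z_k\xi/s)^+\big]dk .
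\]
It is thus enough to show that, for all $z>0$,
\begin{equation}\label{psi}
\E[\psi(z\xi)]\le(1-z)^+,\qquad\text{where }\ \psi(u):=(1-u/s)^+-(1-\theta)\,u\,\one_{\{u<1\}} .
\end{equation}

\noindent\textit{Step 2: a supersolution.} The function
\[
P(u):=(1-u)^++\frac{\min\{u^{1+p},u^{-p}\}}{1+2p}
\]
is $C^2$ on $(0,\infty)$, with locally Lipschitz second derivative. It solves $\frac12\kappa^2u^2P''=r\big(P-(1-u)^+\big)$. Set
\[
\Psi(u):=P(u/s)+(1-\theta)\,uP'(u).
\]
Then $\Psi'$ is locally Lipschitz. Since $s^p=\theta=(1-\theta)p$, we have $\Psi=0$ on $[1,\infty)$. The operators $u\,\partial_u$ and $u^2\partial_u^2$ commute, so
\[
\tfrac12\kappa^2u^2\Psi''=r(\Psi-\psi).
\]
This holds at every $u>0$ if we put $\Psi''(1):=0$. For $u<1$,
\[
(1+2p)(\Psi-\psi)(u)=\min\{(u/s)^{1+p},(u/s)^{-p}\}+u^{1+p}>0 .
\]
Hence $\Psi$ is convex. As $\Psi(0+)=1$, it follows that $0\le\Psi(u)\le(1-u)^+$.

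Convexity and $\kappa_t\le\kappa$ give $\frac12\kappa_t^2u^2\Psi''-r\Psi+r\psi\le0$. By the It\^o--Tanaka and occupation time formulas,
\[
e^{-rt}\Psi(zZ_t)+\int_0^tre^{-rt'}\psi(zZ_{t'})\,dt'
\]
is a bounded supermartingale. Letting $t\to\infty$ gives $\E[\psi(z\xi)]\le\Psi(z)$, which proves \eqref{psi}.

\medskip\noindent\textit{Step 3: sharpness.} Let $U(x)=\min\{x,1\}$, $h=0$, $0<\lambda<1$ and $L:=1/\ell$. Then $b=\ell\,\one_{[0,L)}$, $f(0,0)=0$, and $f(c,L)=c-(L-1)$ for $0\le c\le L$. Let $\kappa_t=\kappa$ until $Z$ first reaches $L$, and $\kappa_t=0$ afterwards. Then $\P(\xi=L)=L^{-1-p}$.

Take $y=\ell$. For $t>0$, the myopic plan has $H_t=L$ and $c^y_t=L\one_{\{Z_t<L\}}$. Therefore
\[
rJ(c^y)=1-L^{-p},\qquad rK(c^y)=L\,(1-L^{-p}).
\]
Compare it with $c_t:=L\one_{\{Z_t<u\}}$, where $\theta^{1/p}<u<1$ is fixed. If the Sharpe ratio stayed at $\kappa$, we would have $\P(\xi<u')=\frac{1+p}{1+2p}(u')^p$ for all $u'\le1$. By the strong Markov property at the hitting time of $L$, in the present market
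\[
\P(\xi<u')=\frac{1+p}{1+2p}\,(u')^p\,\big(1-L^{-1-2p}\big),\qquad 0<u'\le1 .
\]
In particular $\E[\xi;\,\xi<u]=\theta u\,\P(\xi<u)$. Thus
\[
rJ(c)=L\,\P(\xi<u)-(L-1)\,\P(I<u),\qquad rK(c)=L\theta u\,\P(\xi<u).
\]
Since $L-Z$ is a nonnegative martingale, $\P(I<u)\le(L-1)/(L-u)$. As $\lambda\downarrow0$, that is, as $L\downarrow1$, we obtain
\[
\frac{rJ(c^y)}{L-1}\to p,\qquad\frac{rK(c^y)}{L-1}\to p,\qquad
\frac{rJ(c)}{L-1}\to(1+p)u^p>p,\qquad\frac{rK(c)}{L-1}\to p\,u^{1+p}.
\]
Hence $\liminf_{\lambda\downarrow0}\cR(c^y)\ge u^{-1-p}$. Letting $u\downarrow\theta^{1/p}$ gives the constant $\theta^{-1-1/p}=(1+1/p)^{1+1/p}$.\qed

\begin{thebibliography}{99}

\bibitem{Arun} Arun, T.: The Merton problem with a drawdown constraint on consumption. Preprint, arXiv:1210.5205 (2012)

\bibitem{BK} Baldursson, F. M., Karatzas, I.: Irreversible investment and industry equilibrium. Finance and Stochastics \textbf{1}, 69--89 (1997)

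\bibitem{BF} Bank, P., F\"ollmer, H.: American options, multi-armed bandits, and optimal consumption plans: a unifying view. In: Paris-Princeton Lectures on Mathematical Finance 2002, 1--42. Springer (2003)

\bibitem{BP} Barlow, R. E., Proschan, F.: Mathematical Theory of Reliability. Wiley (1965)

\bibitem{Bertoin} Bertoin, J.: L\'evy Processes. Cambridge University Press (1996)

\bibitem{CH} Cox, J. C., Huang, C.: Optimal consumption and portfolio policies when asset prices follow a diffusion process. Journal of Economic Theory \textbf{49}, 33--83 (1989)

\bibitem{DLPY} Deng, S., Li, X., Pham, H., Yu, X.: Optimal consumption with reference to past spending maximum. Finance and Stochastics \textbf{26}, 217--266 (2022). arXiv:2006.07223

\bibitem{Dyb88} Dybvig, P. H.: Inefficient dynamic portfolio strategies or how to throw away a million dollars in the stock market. The Review of Financial Studies \textbf{1}, 67--88 (1988)

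\bibitem{Dyb95} Dybvig, P. H.: Dusenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living. The Review of Economic Studies \textbf{62}, 287--313 (1995)

\bibitem{GHR} Guasoni, P., Huberman, G., Ren, D.: Shortfall aversion. Mathematical Finance \textbf{30}, 869--920 (2020)

\bibitem{Jeon} Jeon, J.: Optimal consumption and portfolio choice with two adjustable spending standards. Preprint, arXiv:2612.19698 (2026)

\bibitem{KP} Kamma, T., Pelsser, A.: Dual formulation of the optimal consumption problem with multiplicative habit formation. Preprint, arXiv:2502.13678 (2025)

\bibitem{KW} Kim, J., Wong, H. Y.: Duality of shortfall aversion. Preprint, arXiv:2610.32350 (2026)

\bibitem{KS} Kirusheva, S., Salisbury, T. S.: A greedy algorithm for habit formation under multiplicative utility. Preprint, arXiv:2305.04748 (2023)

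\bibitem{LYZ} Li, X., Yu, X., Zhang, Q.: Optimal consumption with loss aversion and reference to past spending maximum. SIAM Journal on Financial Mathematics \textbf{15}, 121--160 (2024)

\bibitem{LLY} Liang, Z., Luo, X., Yuan, F.: Consumption-investment decisions with endogenous reference point and drawdown constraint. arXiv:2204.00530 (2022)

\bibitem{Merton} Merton, R. C.: Optimum consumption and portfolio rules in a continuous-time model. Journal of Economic Theory \textbf{3}, 373--413 (1971)

\bibitem{Prek} Pr\'ekopa, A.: On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged) \textbf{34}, 335--343 (1973)

\bibitem{Riedel} Riedel, F.: Optimal consumption choice with intolerance for declining standard of living. Journal of Mathematical Economics \textbf{45}, 449--464 (2009)

\bibitem{Rough} Roughgarden, T.: Intrinsic robustness of the price of anarchy. Journal of the ACM \textbf{62}(5), Article 32 (2015)

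\bibitem{Specht} Specht, W.: Zur Theorie der elementaren Mittel. Mathematische Zeitschrift \textbf{74}, 91--98 (1960)

\bibitem{Tom} Tominaga, M.: Constants of reverse H\"older's inequality. RIMS K\^oky\^uroku \textbf{1570} (2007)

\end{thebibliography}

\end{document}
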